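# When Do Semi-Autonomous Neural ODEs Avoid the Curse of Dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-autonomous neural ODEs (SA-NODEs) have one hidden layer, constant weights and no auxiliary state. Their standard error bounds come from approximating the vector field, and so inherit the limitations of shallow networks in high dimension. We show that trajectories are not subject to these limitations. If a field on $\mathbb R^d$, $d\ge3$, is approximated by a network of arbitrary depth, then a ReLU or sigmoid SA-NODE follows its flow, uniformly in time and in the initial datum. The width and the weights are polynomial in the dimension, the inverse accuracy, the size of the network, and the Lipschitz constants of the field and its flow. This covers fields for which shallow networks need exponential size. For the sigmoid we prove the converse: SA-NODEs avoid the curse of dimensionality exactly when deep networks do. For ReLU, after adding idle coordinates, they avoid it exactly for the fields computable in polynomial space with advice. Thus ReLU SA-NODEs are superpolynomially more expressive than networks of any depth, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

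## 1. Introduction

### 1.1. Semi-autonomous neural ODEs

A neural ODE [10] is a differential equation whose right-hand side is a neural network. Li, Liu, Liverani and Zuazua [17] singled out a particularly economical one, the SA-NODE
$$
\dot x=f_\Theta(x,t)=\sum_{i=1}^P W_i\circ\boldsymbol\sigma(A_i^1x+A_i^2t+B_i),\qquad x\in\mathbb R^d. \tag{1.1}
$$
Here $W_i,A_i^2,B_i\in\mathbb R^d$ and $A_i^1\in\mathbb R^{d\times d}$ are constant, $\circ$ is the componentwise product, and $\boldsymbol\sigma$ applies an activation $\sigma$ to each component. The aim is to reproduce the entire trajectories of
$$
\dot z=f(z,t),\qquad t\in[0,T], \tag{1.2}
$$
for all initial data in a compact set $K$. For $f\in\mathcal H^k_{\rm loc}$ with $k>(d+1)/2+2$, they obtain the error $C_{T,K,f}P^{-1/2}$. The exponent is independent of $d$, but they point out that their constant grows exponentially with $d$.

Their proof approximates $f$ by $f_\Theta$ and applies Grönwall's lemma. Such an argument is efficient only for fields that shallow networks approximate efficiently, and many simple functions of many variables fail this test [12]. Two questions remain. How much is lost by choosing (1.1) instead of a deep architecture? And for which systems does (1.1) avoid the curse of dimensionality, constants included?

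### 1.2. Main results

We measure an SA-NODE by both its width and the magnitude of its weights.

1. **Depth can be removed at polynomial cost.** If a network of any depth approximates $f$, then an SA-NODE of polynomially related size follows all trajectories of (1.2), in the original state space (Theorem 2.1). The same holds for the associated transport equation.

2. **Flows are exponentially easier than fields.** Some 1-Lipschitz fields have flows that are followed by SA-NODEs of polynomial size, while approximating the field within $1/2$ takes exponential size (Theorem 2.4).

3. **A characterization for the sigmoid.** Sigmoid SA-NODEs avoid the curse of dimensionality for a regular family of systems if and only if deep networks avoid it for the fields (Theorem 2.5).

4. **A characterization for ReLU.** Up to idle coordinates, the corresponding class for ReLU consists of the fields computable in polynomial space with advice (Theorem 2.6).

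### 1.3. Methodology

*Pulses.* The term $A_i^2t$ lets a few neurons act during a short time window and cancel outside it. An SA-NODE can therefore execute a list of instructions. The interaction of two such pulses produces threshold shears and contractions. Both reach exponential accuracy at polynomial cost.

*Memory.* There is no spare coordinate, and every trajectory must stay near its target. We contract two coordinates towards a fine lattice. This frees their low-order digits, in which a Boolean circuit can evaluate $f$. We then move the state according to the result and undo the computation.

*Uniformity.* The contraction necessarily fails between lattice points. Because it is undone, it can be repeated with shifted lattices, and every initial datum meets only a few failures.

*Polynomial space.* By homogeneity, ReLU neurons with bounded weights act nonlinearly at exponentially small scales. There they can run a recursion of exponential length in unit time.

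### 1.4. Related works

Álvarez-López, Liverani and Zuazua [2] use the moving hyperplanes of (1.1) in place of switching controls to interpolate finite datasets. They also steer convex cells, with a width bound that grows with the number of cells. Li and Matzakos [18] study long horizons. They show that closeness of flows forces closeness of fields, with a constant exponential in the $C^2$ norms of the fields. Theorem 2.4 shows that no such implication holds uniformly over SA-NODEs of polynomial size. For time-dependent weights, shears and compressions of cells are the main tools of [21], and exchanges between width and switches are quantified in [1, 11]. These works give no bounds polynomial in $d$ for deep fields.

The correspondence between circuits and deep networks is well known; see [16, 24]. The lower bound in Theorem 2.4 is the classical inner-product argument [13, 19]. Several other ingredients are borrowed:

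- storing a computation in the digits of a real number [20, 22];
- undoing a computation [5];
- using registers whose initial content is unknown [4, 9];
- shifted grids, which go back to Kolmogorov [15].

Neural ODEs with time-dependent weights are used to simulate machines in [7]. Polynomial time and space have been characterized by ODEs in [8] and [6]. Kawamura [14] proved that Lipschitz ODEs with a polynomial-time right-hand side are $\mathsf{PSPACE}$-complete, and Lemma 3.6 adapts his self-erasing recursion on shrinking scales to one hidden layer. Such simulations start from prepared states and are free to choose the path. Here the initial datum is arbitrary and the whole path is prescribed.

### 1.5. Outline of the paper

Section 2 states the results, Section 3 proves them, and Section 4 lists open questions.

## 2. Main results

### 2.1. Notations

Throughout, $d\ge3$, $T\ge1$, and $\sigma$ is either the ReLU $\max\{u,0\}$ or the sigmoid $1/(1+e^{-u})$. We write $|\cdot|$ for the maximum norm, $Q_R=[-R,R]^d$, and $e_i$ for the coordinate vectors. The symbol $\mathrm{poly}(a,b,\dots)$ denotes a quantity at most $(2+a+b+\cdots)^C$. The constants $C$ are absolute, except that in statements about a family of fields they may depend on the family.

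The map $\phi_{t,t'}$ sends the state of (1.2) at time $t'$ to its state at time $t$, and $\phi_t=\phi_{t,0}$. The maps $\phi^\Theta_{t,t'}$ and $\phi^\Theta_t$ are defined in the same way for (1.1). We say that the SA-NODE *tracks $f$ on $K$ within $\varepsilon$* if
$$
\sup_{(x,t)\in K\times[0,T]}|\phi^\Theta_t(x)-\phi_t(x)|\le\varepsilon .
$$

### 2.2. Measures of complexity

The *size of an SA-NODE* is the maximum of $P$ and the absolute values of all its parameters. Every sum of $P$ neurons $w\,\sigma(\langle a,x\rangle+bt+c)$ with $w\in\mathbb R^d$ has the form (1.1).

A *deep network* is a feedforward ReLU network of arbitrary depth. Its size is the maximum of its number of neurons and the absolute values of its parameters.

A *circuit* is a Boolean circuit of two-input NOR gates, and its size is its number of nodes. A *quantified circuit* is a circuit in which some inputs are bound by a prefix of quantifiers $\forall,\exists$. A *digital model of size $S$* is a function
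$$
\hat f(x,t)=\sum_{l=1}^S c_l\,\chi_l(x,t)\,e_{i_l},\qquad |c_l|\le S. \tag{2.1}
$$
Here each $\chi_l$ is a circuit of size at most $S$. Each of its input bits is a function of just one of $x_1,\dots,x_d,t$, for instance a binary digit. Allowing quantified circuits gives a *quantified model*.

We use two standard facts [3, 23].

- An output bit of an algorithm that runs in time $n$ on at most $n$ input bits is given by a circuit of size $\mathrm{poly}(n)$.
- If the algorithm runs in space $n$, that bit is given by a quantified circuit of size $\mathrm{poly}(n)$. Conversely, quantified circuits can be evaluated in polynomial space.

### 2.3. Main results

**Assumption 1.** There is $M\ge1$ such that $|f(0,0)|\le M$,
$$
|f(x,t)-f(y,t')|\le M|x-y|+M(1+|x|)|t-t'|
$$
for all $x,y,t,t'$, and $\mathrm{Lip}(\phi_{t,t'})\le M$ for $0\le t'\le t\le T$.

For a field that is $L$-Lipschitz in $x$, the last condition holds once $M\ge e^{LT}$. For dissipative systems a much smaller $M$ may suffice.

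**Theorem 2.1.** *Let Assumption 1 hold, and let $\varepsilon\in(0,1)$ and $R\ge1$. Suppose that the trajectories of (1.2) from $K$ stay in $Q_R$. Let $\hat f$ be a deep network or a digital model of size $S$ such that*
$$
|f-\hat f|\le\frac{\varepsilon}{4MT}\quad\text{on }Q_{R+2}\times[0,T].
$$
*Then an SA-NODE on $\mathbb R^d$ of size $\mathrm{poly}(d,S,M,R,T,1/\varepsilon)$ tracks $f$ on $K$ within $\varepsilon$.*

*If $\sigma$ is the ReLU, the same holds for a quantified model $\hat f$, provided $d\ge C_*S^2$, where $C_*$ is an absolute constant.*

**Remark 2.2** (Transport equations). Let $\rho_0$ be any probability measure on $K$. The continuity equations driven by $f$ and $f_\Theta$ have the solutions $\phi_t\#\rho_0$ and $\phi^\Theta_t\#\rho_0$. Coupling them through $\rho_0$ shows that their Wasserstein distance $\mathbb W_p$ is at most $\varepsilon$ for all $t\in[0,T]$ and $p\in[1,\infty]$.

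**Remark 2.3** (Weights). By Grönwall's lemma, the parameters can be rounded to polynomially many bits. For ReLU they can also be taken in $[-1,1]$, by using homogeneity and repeating neurons.

The next result shows that Theorem 2.1 cannot be proved by approximating the field.

**Theorem 2.4.** *Let $T=1$. For each $d\ge3$ there is an autonomous 1-Lipschitz field $f_d$, bounded by $1$, with the following properties.*

1. *For every $\varepsilon\in(0,1)$, an SA-NODE of size $\mathrm{poly}(d,1/\varepsilon)$ tracks $f_d$ on $Q_1$ within $\varepsilon$.*
2. *If $\sup_{Q_1}|f_\Theta(\cdot,t)-f_d|\le1/2$ for even one $t\in[0,1]$, then the SA-NODE has size at least $2^{d/25}/C$.*

Now fix $T$. A family $(f_d)_{d\ge3}$ is *regular* if $f_d$ satisfies Assumption 1 with $M=\mathrm{poly}(d)$, and the bound on $\mathrm{Lip}(\phi_{t,t'})$ also holds for $t<t'$. The conditions on the flow are automatic if the spatial Lipschitz constants of the $f_d$ are bounded.

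Consider approximants of size $\mathrm{poly}(d,m)$, required to exist for all $d\ge3$ and $m\ge1$. The family is

- *SA-tractable* if such an SA-NODE tracks $f_d$ on $Q_m$ within $1/m$;
- *deep-tractable* if such a deep network approximates $f_d$ within $1/m$ on $Q_m\times[0,T]$;
- *time-tractable*, respectively *space-tractable*, if such a digital, respectively quantified, model does so.

The last two notions say that $f_d$ can be evaluated in polynomial time, respectively space, with polynomial advice.

**Theorem 2.5.** *Let $\sigma$ be the sigmoid. For regular families, SA-tractability, deep-tractability and time-tractability are equivalent.*

**Theorem 2.6.** *Let $\sigma$ be the ReLU, and consider regular families.*

1. *Deep-tractability implies SA-tractability, which implies space-tractability.*
2. *A family is space-tractable if and only if, for all $d$ and $m$, there is $d'=\mathrm{poly}(d,m)$ such that an SA-NODE of size $\mathrm{poly}(d,m)$ tracks the field $(f_d(x,t),0)$ of $\mathbb R^d\times\mathbb R^{d'}$ on $[-m,m]^{d+d'}$ within $1/m$.*
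3. *All SA-tractable families are deep-tractable if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*

The idle coordinates in part 2 are not initialized. They start anywhere in the cube and must stay within $1/m$ of their initial values.

## 3. Proof of main results

In Sections 3.1–3.3 we fix $R\ge2$ and write $Q=Q_R$.

### 3.1. Pulses and programs

Let $B\ge d+R$ be an integer. A *pulse of cost $B$* is a sum $F(x,u)$ of at most $B$ neurons in $(x,u)$, with parameters bounded by $B$, such that on $Q_{R+3}$
$$
\sup|F(\cdot,u)|+\mathrm{Lip}\,F(\cdot,u)\le e^{B-|u|}\qquad(u\in\mathbb R).
$$
The left side is at most $\mathrm{poly}(B)$ for $|u|\le B$, so its integral over $\mathbb R$ is at most $\mathrm{poly}(B)$.

For the analysis, replace $x$ in $F$ by its coordinatewise projection onto $Q_{R+3}$. None of the paths that we use will leave this cube. The equation $dx/du=F(x,u)$ then defines a map $x(-\infty)\mapsto x(+\infty)$. The *reversed pulse* $-F(x,-u)$ retraces the paths and gives the inverse map.

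A *program of cost $B$* is a list of at most $B$ pulses of cost $B$, run one after another. We use the same letter for a program and its map. By Grönwall's lemma, this map and its inverse are $e^{\mathrm{poly}(B)}$-Lipschitz. The *excursion* at $x$ is the supremum of the distance from $x$ along the whole path.

**Lemma 3.1** (Execution). *Let $\Pi_0,\dots,\Pi_{N-1}$ be programs of cost $B$ whose concatenated paths from $K$ stay in $Q$. Let $h=T/N$ and $\varepsilon\in(0,1)$. There is an SA-NODE of size $\mathrm{poly}(B,N,1/\varepsilon)$ such that, for $x\in K$ and $t\in[kh,(k+1)h]$, the point $\phi_t^\Theta(x)$ is within $\varepsilon$ of the path of $\Pi_k$ starting at $\Pi_{k-1}\circ\cdots\circ\Pi_0(x)$.*

*Proof.* Add zero pulses so that each program has exactly $B$ pulses. List all pulses as $F_1,\dots,F_n$, with $n=NB$, and set
$$
f_\Theta(x,t)=\frac{2nU}{T}\sum_{j=1}^nF_j\Big(x,\frac{2nU}{T}t-(2j-1)U\Big).
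$$
In the time $u=2nUt/T$, assign to $F_j$ the window $[2(j-1)U,2jU]$. In this window the other pulses contribute at most $ne^{B-U}$. The part of $F_j$ outside it has integral at most $2e^{B-U}$. By Grönwall's lemma, the deviation from the concatenated path is at most
$$
n(2nU+2)\,e^{B-U}e^{n\,\mathrm{poly}(B)}.
$$
This is below $\varepsilon$ for some $U=\mathrm{poly}(B,N,1/\varepsilon)$. In particular the projection is never active. ∎

### 3.2. Shears and resets

Put $s=\sigma$ for the sigmoid, and $s(u)=\sigma(u+\frac12)-\sigma(u-\frac12)$ for the ReLU. In both cases $s$ increases from $0$ to $1$, with $0\le s'\le2e^{-|u|}$. Let $\beta(u)=s(u+\frac12)-s(u-\frac12)$. Then $0\le\beta\le1$, $\beta+|\beta'|\le Ce^{-|u|}$, and
$$
\int\beta=1,\qquad\sum_{l\in\mathbb Z}\beta(u-l)=1,\qquad\int\big(s(u+y)-s(u)\big)\,du=y. \tag{3.1}
$$

**Lemma 3.2** (Shears). *Let $E_0<\dots<E_J$ be closed intervals in $[-R-3,R+3]$, at mutual distance at least $\theta$, whose convex hull contains $[-R,R]$. Let $\alpha,a_0,\dots,a_J\in\mathbb R$ and $\omega,\mu\in(0,1)$. There is a function $g$ such that $g(y)-\alpha y$ is*

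- *within $\omega$ of $a_k$ on $E_k$;*
- *within $\omega$ of the segment joining $a_{k-1}$ to $a_k$ in the gap between $E_{k-1}$ and $E_k$.*

*If $|g|\le1$ on $[-R,R]$ and $i\ne j$, then each of the maps $x\mapsto x\pm g(x_j)e_i$ coincides on $Q$ with a program of excursion at most $|g(x_j)|+\mu$ and cost*
$$
\mathrm{poly}\big(d,R,1/\theta,|\alpha|,\max_k|a_k|,1/\mu,\log(1/\omega)\big).
$$

*Proof.* Write $y=x_j$ and $w=x_i$, and let $z$ be a third coordinate. By (3.1), the pulses $\dot w=c\beta(u)$ and $\dot w=c(s(u+y)-s(u))$ add exactly $c$ and $cy$ to $w$.

Let $Z$ solve $Z'(v)=\beta(v+Z(v))$ with $Z(-\infty)=0$. It increases to $Z_\infty=\int\beta/(1+\beta)\in(0,1)$, and $|Z(v)-Z_\infty\mathbf 1_{v>0}|\le Ce^{-|v|}$. Define
$$
H(r)=\frac1{Z_\infty}\int\big(s(v+Z(v+r))-s(v)\big)\,dv .
$$
This function is nondecreasing, with values in $[0,1]$. Since $Z(v)\le Ce^{v/2}$ and $Z_\infty-Z(v)\le Ce^{-v/2}$, we have $|H(r)-\mathbf 1_{r>0}|\le Ce^{-|r|/2}$.

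With $r=\lambda(y-b)$ and $\nu=\mu/2$, consider the pulse
$$
\dot z=\nu\,\beta(u+z/\nu+r),\qquad\dot w=c\big(s(u+z/\nu)-s(u)\big).
$$
Its solution satisfies $z(u)=z_0+\nu Z(u+z_0/\nu+r)$. Hence it adds $\nu Z_\infty$ to $z$ and, by (3.1), adds $cz_0/\nu+cZ_\infty H(r)$ to $w$. Next subtract $\nu Z_\infty$ from $z$, and then $cz/\nu$ from $w$. The net effect is exactly
$$
w\mapsto w+cZ_\infty H(\lambda(y-b)),
$$
whatever the value of $z_0$. The excursion is at most $\nu+C|c|R/\nu$.

Let $b_k$ be the midpoint of the $k$-th gap, and put
$$
g(y)=\alpha y+a_0+\sum_{k=1}^J(a_k-a_{k-1})H(\lambda(y-b_k)).
$$
The tail bound on $H$ gives the required accuracy with $\lambda$ polynomial in the stated quantities. We can add $\pm g/n$ to $w$ term by term. For $n$ polynomially large this has excursion at most $\mu$. Repeat it $n$ times. ∎

For $\eta\in(0,1/10)$, an integer $n\ge4$ and $\tau\in[0,1)$, put
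$$
y_k=(k+\tau)\eta,\qquad I_k=\Big\{y:\ |y-y_k|\le\Big(\frac12-\frac1{4n}\Big)\eta\Big\}. \tag{3.2}
$$
Only indices with $|y_k|\le R+2$ are considered.

**Lemma 3.3** (Reset). *For each coordinate $y$ and each $\omega\in(0,1)$ there is a program involving only $y$, of cost $\mathrm{poly}(d,R,n,1/\eta,\log(1/\omega))$, that maps every $I_k$ into the $\omega$-neighbourhood of a point $p_k$ with $|p_k-y_k|\le\eta/100$. The program and its reverse have excursion at most $2\eta$ on $Q$.*

*Proof.* **Step 1** (A localized displacement). For $0<\delta<1/2$ consider the pulse $\dot y=\delta(\beta(u+y)-\beta(u))$. The variable $v=u+y$ satisfies $\dot v\ge1/2$, so $y$ moves by at most $3\delta$. Using $\int\beta(v)\dot v\,du=1$, we find that the total increment of $y$ is
$$
\delta^2\int\beta(v)\big(\beta(u)-\beta(v)\big)\,du=\delta^2\big(\kappa(y(-\infty))-\kappa(0)\big)+O(\delta^3),
$$
uniformly in the initial value, where $\kappa(y)=\int\beta(u+y)\beta(u)\,du$. The function $\kappa$ is even and Lipschitz, with $0\le\kappa\le Ce^{-|y|/2}$ and $\sum_l\kappa(y-l)=1$.

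Cancel the term $\kappa(0)$ by a translation, and conjugate by $y\mapsto\pm(y/\varrho-l)$. We obtain a program of excursion $O(\varrho\delta)$ that adds
$$
\pm\varrho\delta^2\kappa(y/\varrho-l)+O(\varrho\delta^3).
$$

**Step 2** (A first contraction). Let $L=\lceil(R+3)/\varrho\rceil$. A *sweep* runs these programs for all integers $|l|\le L$, with the sign pointing from $\varrho l$ to the nearest point of $(\mathbb Z+\tau)\eta$. Ties are broken arbitrarily. If $L\delta\le1$, a sweep adds
$$
\varrho\delta^2\Big(\sum_{|l|\le L}\pm\kappa(y/\varrho-l)+O(L\delta)\Big).
$$
The sum has modulus at most $1$. There is an absolute $C_0$ with the following property: if $C_0\varrho\le\eta/(4n)$, $y\in I_k$ and $|y-y_k|\ge C_0\varrho$, then the sum points towards $y_k$ and has modulus at least $3/4$.

Choose $\varrho$ and $\delta$ to be small constant multiples of $\eta/n$ and $1/L$. A sweep then moves such a point towards $y_k$ by at least $\varrho\delta^2/2$. It moves any point of $I_k$ by at most $2\varrho\delta^2$, with excursion at most $\varrho$.

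Let $\Phi$ consist of $\lceil\eta/(\varrho\delta^2)\rceil$ sweeps. It is increasing and maps $I_k$ into $[y_k-\eta/100,y_k+\eta/100]$. Its paths from $I_k$ stay within $\eta/2$ of $y_k$.

**Step 3** (Exponential accuracy). Let $[a_k,b_k]\subseteq[y_k-\eta/100,y_k+\eta/100]$ be the current image of $I_k$. Its translates by $\theta\in[0,\eta/4]$ lie in $I_k$, and
$$
\int_0^{\eta/4}\big(\Phi(b_k+\theta)-\Phi(a_k+\theta)\big)\,d\theta=\int_{a_k}^{b_k}\big(\Phi(y+\eta/4)-\Phi(y)\big)\,dy\le\frac{\eta}{50}(b_k-a_k).
$$
Sum over $k$. For some $\theta$, translating by $\theta$ and applying $\Phi$ at least halves the total length of the images. Repeating this $O(\log(R/\omega))$ times gives the program.

The path from each $y_k$ stays within $\eta/2$ of $y_k$, and paths of a scalar equation cannot cross. So every path that starts or ends in $[-R,R]$ stays in an interval of length $2\eta$. ∎

### 3.3. Computing inside the state

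Let $0<r\le1$. A *grid* is a family of intervals as in Lemma 3.2, with $\theta=r$. A *cell* is a product of $d$ of these intervals. Fix an index $i$ and a Boolean function $\chi$ of the cell. We assume that $\chi$ is given by a circuit of size $S$, each of whose input bits depends on one factor of the cell.

**Lemma 3.4** (Evaluation). *There is $N=\mathrm{poly}(d,S,\log(R/\eta))$ such that the following holds if $N\eta\le r/4$. There are a set of "work coordinates" not containing $x_i$, one of which is called $y$, a program $G=G''\circ A\circ G'$, and a program $G^{-1}$ that inverts its operations in reverse order, with these properties on $Q_{R-1/4}$.*

*(a) Both $G$ and $G^{-1}$ have excursion at most $N\eta$.*

*(b) The programs $G'$ and $G''$ are compositions of maps that neither change nor depend on $x_i$. The map $A$ adds functions of $x_i$ to work coordinates. These functions oscillate by at most $\omega'$ on each interval of the grid, where $\omega'\in(0,1)$ may be prescribed after $G'$ is chosen.*

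*(c) Suppose that the $r/2$-neighbourhood of $x$ lies in a cell, and that all work coordinates of $x$ lie in $\bigcup_kI_k$. Then the $y$-coordinate of $G(x)$ is within $\eta/50$ of $y_k+\chi(x)\eta/16$ for some $k$.*

*The cost of $G'$ is $\mathrm{poly}(d,R,S,n,1/\eta)$. The costs of $G$ and $G^{-1}$ are polynomial in the same quantities and $\log(1/\omega')$.*

*Proof.* Take two work coordinates $y$ and $z$. When $y\in I_k$, call $4(y-p_k)/\eta$ its *content*, and similarly for $z$. A content is *legal* if it equals $\sum_{l\ge1}q_l4^{-l}$ with digits $q_l\in\{0,1,2\}$. Legal contents with leading digit $q$ lie in $[q/4,q/4+1/6]$. These three intervals, enlarged by $1/48$ on each side, are at mutual distance at least $1/24$.

Lemmas 3.2 and 3.3 therefore provide the following operations, with error $\omega$ in the contents and cost polynomial in $\log(1/\omega)$.

- **Reset** a content to $0$. We always use the same program, so the $p_k$ are fixed.
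- **Read** another coordinate: add to a content a number in $[0,1]$ determined by the grid interval containing that coordinate.
- **Add** $\alpha\xi+a(q)$ to one content. Here $\xi$ is the other content, assumed within $1/48$ of a legal one with leading digit $q$, while $\alpha\in\{1,4\}$ and $|a(q)|\le2$.

The shear functions involved are $O(\eta)$, also in the gaps. Taking $\mu=\eta$ in Lemma 3.2, each operation and its inverse have excursion $O(\eta)$ at every point of $Q$.

Number the nodes of the circuit $1,\dots,S$ in topological order, with the output last. Add one wire from node $S$ to a new node $S+1$. Let $G'$ reset both contents.

Next load the $l$-th digit of $y$ with the value of node $l$, for each input node $l$. This takes one reading for each coordinate. The first reading is that of $x_i$, and this is $A$. Its accuracy can be increased freely. The coordinate $y$ itself is read into $z$, after which we add the content of $z$ to that of $y$ and reset $z$.

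Now process $l=1,\dots,S$. At stage $l$ the leading digit $q$ of the content $\xi$ of $y$ belongs to node $l$. The digit of a gate counts its incoming wires from processed nodes of value $1$. So the value $v$ of node $l$ is $q$ for an input and $\mathbf 1_{q=0}$ for a gate. Add
$$
4\xi-q+v\sum_{\text{wires }l\to l'}4^{-(l'-l)}
$$
to the content of $z$. Then reset $y$, add the content of $z$ to that of $y$, and reset $z$. This removes the leading digit and updates the counters. All contents stay legal, and the final content of $y$ is $\chi(x)/4$.

Each stage multiplies the error by $4$ and adds $O(\omega)$. If $\omega$ is a small multiple of $4^{-S}/d$, all errors stay below $1/100$. There are $O(d+S)$ operations, which gives (a). By (a), a point as in (c) never leaves its cell, so all readings are correct and (c) follows. Property (b) holds by construction. ∎

Call $x$ *interior* if its $r$-neighbourhood lies in a cell. The next lemma removes the condition on the work coordinates.

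**Lemma 3.5** (Conditional translation). *Let $|c|\le r/4$ and $0<\mu\le r/4$. There is a program $\Pi$ of cost $\mathrm{poly}(d,R,S,1/\mu)$, with excursion at most $|c|+\mu$ on $Q_{R-1}$, such that*
$$
|\Pi(x)-x-c\chi(x)e_i|\le\mu\qquad\text{for every interior }x\in Q_{R-1}.
$$

*Proof.* Let $n=\lceil4d/\mu\rceil$, and choose $\eta$ with $n(2N+1)\eta\le\mu/4$. Since $N$ is polylogarithmic in $1/\eta$, we can do so with $1/\eta=\mathrm{poly}(d,R,S,1/\mu)$.

For $\tau=0,1/n,\dots,(n-1)/n$, let $G_\tau$ be given by Lemma 3.4. Let $W_\tau$ be the shear $x_i\mapsto x_i+g(y)$ of Lemma 3.2, with $\alpha=0$, accuracy $\mu/(4n)$ and excursion at most $|g|+\eta$. Its prescribed values are $0$ within $\eta/50$ of each $y_k$, and $c/n$ within $\eta/50$ of each $y_k+\eta/16$.

Let $\Pi$ run the $n$ rounds $G_\tau^{-1}\circ W_\tau\circ G_\tau$. Its excursion is at most
$$
|c|+\mu/4+n(2N+1)\eta\le|c|+\mu\le r/2.
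$$

Suppose that $x$ is interior, and let $x'$ be the state at the start of a round. Let $a$ be the amount that $W_\tau$ adds to $x_i'$. Both $x_i'$ and $x_i'+a$ lie in the same grid interval. By (b), undoing $G''$ gives exactly $AG'(x')+ae_i$. Undoing $A$ then gives $G'(x')+ae_i$, up to $\omega'$. The round therefore ends at
$$
x'+ae_i+O\big(\mathrm{Lip}(G'^{-1})\,\omega'\big). \tag{3.3}
$$
This holds whether or not the work coordinates lie in $\bigcup_kI_k$. Choose $\omega'$ so that the error in (3.3) is at most $\eta/(8n^2)$. As $\log\mathrm{Lip}(G'^{-1})$ is polynomially bounded, so is $\log(1/\omega')$.

At the start of every round, each work coordinate is thus within $\eta/(8n)$ of its initial value. It can lie outside $\bigcup_kI_k$ only if that initial value is within $3\eta/(8n)$ of $(\mathbb Z+\tau+\frac12)\eta$. This happens for at most one $\tau$.

So (c) applies in all but at most $d$ rounds, and gives $|a-c\chi(x)/n|\le\mu/(4n)$. In the remaining rounds this bound increases by at most $2|c|/n$. The total error is at most $\mu/4+2d|c|/n+\eta\le\mu$. ∎

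### 3.4. Proof of Theorem 2.1 for networks and digital models

Put $\delta=\varepsilon/(4MT)$. On $Q_{R+2}\times[0,T]$, both $f$ and its Lipschitz constant in $(x,t)$ are at most $\mathrm{poly}(M,R,T)$.

**Step 1** (Reduction to a digital model). If $\hat f$ is a deep network, round $(x,t)$ towards zero and evaluate the network there in fixed-point arithmetic. Intermediate values and error amplification are at most exponential in $\mathrm{poly}(d,S,R,T)$, so polynomially many bits suffice. The output is close to $f$, hence polynomially bounded, and its signed binary expansion has the form (2.1). After increasing $S$ polynomially, we may assume that $\hat f$ is a digital model with $|f-\hat f|\le2\delta$.

Let $V\ge S^2$ be a polynomial bound for $f$ and its Lipschitz constant on this set. We apply Sections 3.1–3.3 with $R+3$ in place of $R$.

**Step 2** (One time step). Take $\gamma\in(0,1)$, an integer $J$, and $r=\gamma/(8J)$. For $0\le j<J$, let grid $j$ consist of the intervals
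$$
[(k+j/J)\gamma+r,\ (k+1+j/J)\gamma-r].
$$
Choose $h$ with $T/h\in\mathbb N$ and $2Vh\le r/4$. Define $\Pi_k$ by running the programs of Lemma 3.5 for all $j$ and all terms $l$ of (2.1), with grid $j$ and
$$
i=i_l,\qquad c=hc_l/J,\qquad\mu=h^2/(JS),\qquad\chi=\chi_l(\text{centre of the cell},kh).
$$
Its excursion on $Q_{R+1}$ is at most $hS^2+h^2\le2Vh$.

Let $x\in Q_{R+1}$. Each coordinate of $x$ is at distance less than $4r$ from $(\mathbb Z+j/J)\gamma$ for at most one $j$. So for all but at most $d$ grids, the whole path from $x$ is interior to a single cell. The centre of that cell is within $\gamma$ of $x$. Hence
$$
|\Pi_k(x)-x-hf(x,kh)|\le h\big(2\delta+V\gamma+2dV/J+h\big).
$$
The exact flow differs from the Euler step by $O(V^2h^2)$. Choosing $\gamma$ and $1/J$, and then $h$, polynomially small gives
$$
|\Pi_k(x)-\phi_{(k+1)h,kh}(x)|\le3\delta h,\qquad 3Vh\le\varepsilon/8.
$$

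**Step 3** (Accumulation of errors). For $x^0\in K$ let $x^{k+1}=\Pi_k(x^k)$. Each local error is propagated by an $M$-Lipschitz flow map. By induction, $x^k\in Q_{R+1}$ and
$$
|x^k-\phi_{kh}(x^0)|\le3\delta MT=3\varepsilon/4.
$$
During one step the program moves by at most $2Vh$ and the exact solution by at most $Vh$. Lemma 3.1, with tolerance $\varepsilon/8$, concludes the proof. ∎

### 3.5. Proof of Theorem 2.1 for quantified models

In this subsection $\sigma$ is the ReLU. Lemma 3.5 and Steps 2–3 above use the circuits only through Lemma 3.4. It is therefore enough to extend that lemma.

**Lemma 3.6.** *For every quantified circuit $\chi$ of size $S$ there is a triangular system*
$$
\dot\xi_j=\sum w\,\sigma\Big(\sum_{l<j}a_l\xi_l+b\Big),\qquad j=1,\dots,D,\quad D\le CS^2, \tag{3.4}
$$
*where the outer sum runs over the neurons of equation $j$, with the following properties. There are $\mathrm{poly}(S)$ neurons. Each has integer $a_l$ with $\sum|a_l|\le3$, and satisfies $|b|\le CS$ and $|w|\le2^{\mathrm{poly}(S)}$. If designated variables start at the input bits and all others at $0$, then $|\xi|\le CS$ on $[0,1]$ and $\xi_D(1)=\chi$.*

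*Proof.* **Step 1** (A recursion). After inserting dummy variables, we may write $\chi=\forall b_1\exists b_2\cdots\forall b_{n-1}\exists b_n\,V_n$, with $n=O(S)$ and $V_n$ a circuit. Let $V_k$ be the NOR of the two values of $V_{k+1}$ for $b_{k+1}=0,1$. Then $V_0=\chi$.

Use one register for each input, each $b_k$ and each gate of $\neg V_n$, followed by registers $v_n,\dots,v_0$. An *update* adds $\pm\mathbf 1_{\xi'+\xi''=0}$ to a register, where $\xi',\xi''$ are earlier registers or $0$.

We define procedures $E_k^\pm$ of *level* $k$. The procedure $E_n^\pm$ evaluates the gates in order, adds $\pm V_n$ to $v_n$, and erases the gates in reverse order. For $k<n$, the procedure $E_k^\pm$ is
$$
E_{k+1}^+;\quad b_{k+1}\mathrel{+}=1;\quad E_{k+1}^+;\quad v_k\mathrel{+}=\pm\mathbf 1_{v_{k+1}=0};\quad E_{k+1}^-;\quad b_{k+1}\mathrel{-}=1;\quad E_{k+1}^-.
$$
Suppose that the gate registers and all $b_l,v_l$ with $l>k$ are $0$. By downward induction, $E_k^\pm$ then adds $\pm V_k$ to $v_k$ and restores everything else. During $E_0^+$ all registers take values in $\{0,1,2\}$.

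**Step 2** (A clock). Give each procedure $q=O(S)$ slots. An update occupies one slot, a call occupies two consecutive slots, and the remaining slots are empty. Put $\theta=1/(q+3)$ and $\nu_k=(q+2)(q+3)^k$.

Let $\Gamma:\mathbb R\to[0,1]$ be $C^1$, piecewise quadratic, supported in $[0,1]$ and equal to $1$ on $[\theta,1-\theta]$, with each of its two ramps having integral $\theta/2$. We can take $\Gamma'$ to be a combination of six ReLUs.

For a procedure $E$ of level $k$ introduce a variable $y_E$, and variables $\psi_{E,j}$ satisfying
$$
\dot\psi_{E,j}=\nu_k\Gamma'(y_E-j),\qquad j=1,\dots,q.
$$
An update in slot $j$ contributes
$$
\pm\frac{\nu_k}{1-\theta}\,\sigma(\psi_{E,j}-\xi'-\xi'')
$$
to the derivative of its register. A call to $E'$ in slots $j,j+1$ contributes
$$
\nu_{k+1}\big(\sigma(\psi_{E,j})-\sigma(\psi_{E,j+1})\big)
$$
to $\dot y_{E'}$. Finally, $\dot y_{E_0^+}=\nu_0\sigma(1)$. List the clock variables by level, each $y_E$ before its $\psi_{E,j}$, and then the registers. The system has the form (3.4), with $\xi_D=v_0$.

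**Step 3** (Verification). If $y_E$ rises through $[1,q+1]$ at speed $\nu_k$, then $\psi_{E,j}=\Gamma(y_E-j)$. The slots are then active one after another, and $\int\psi_{E,j}=(1-\theta)/\nu_k$. If $y_E$ falls at that speed, then $\psi_{E,j}=-\Gamma(y_E-j)\le0$. No slot acts in this case, because the registers are nonnegative.

An active update adds exactly $\pm1$ if $\xi'+\xi''=0$, and nothing if $\xi'+\xi''\ge1$. An active call raises $y_{E'}$ from $0$ to $\nu_{k+1}(1-\theta)/\nu_k=q+2$ and lowers it back to $0$. Each ramp of $\Gamma$ accounts for a distance $1/2$. Hence $y_{E'}$ crosses $[1,q+1]$ at speed exactly $\nu_{k+1}$ in both directions.

By downward induction on the level, every call runs its procedure once and returns its clock variables to $0$. At time $1$ we have $y_{E_0^+}=q+2$, so $E_0^+$ is complete. ∎

The weights in (3.4) are exponentially large, and its neurons act at all times. One rescaling deals with both problems.

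**Lemma 3.7.** *For the ReLU, Lemma 3.4 holds for quantified circuits of size $S$, provided $d\ge C_*S^2$.*

*Proof.* At most $S$ coordinates are read by $\chi$. Choose $D+2$ work coordinates different from these and from $x_i$, and call them $X_1,\dots,X_D,z,z'$. Measuring them from $\tau\eta$ only changes biases, so we assume $y_k=k\eta$.

Let $\omega$ be a small power of $1/2$, fixed below, and put $\omega_j=\omega^{j+1}$. All resets and shears are made with error at most $\eta\omega^{D+2}$. They have excursion $O(\eta)$ everywhere in $Q$. We describe their effect on a point as in (c).

**Step 1** (Loading). The program $G'$ resets all work coordinates. It then moves each of $X_1,\dots,X_D,z$ from its point $p_k$ to $k\eta$, as follows. A shear adds $k\eta-p_k$ to $z'$. A second shear adds $z'-p_{k'}$ to the coordinate, where $p_{k'}$ is the reset point of $z'$. Then $z'$ is reset.

Write
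$$
X_j=\eta(k_j+\omega_j\xi_j),
$$
where $k_j\eta$ is the lattice point just reached by $X_j$. Let $k_0\eta$ be the one reached by $z$. Further shears load the input bits into the designated $\xi_j$. Those that read $x_i$ come first and form $A$. Now $\xi$ is within $O(\omega)$ of the initial datum of Lemma 3.6.

**Step 2** (One pulse). Let $\Lambda(u)=\max\{0,1-\mathrm{dist}(u,[0,1])\}$, and set
$$
\dot z=\frac{\eta}{100}\Lambda(u),\qquad\zeta=\frac z\eta-\frac{u+1/2}{100}.
$$
Then $\zeta=k_0+O(\omega^{D+2})$ for $u\in[0,1]$, and $\dot\zeta=-(1-\Lambda)/100$. Outside $[0,1]$, the variable $\zeta$ therefore spends time $O(\sqrt\ell)$ in any interval of length $\ell\le1$.

Let $\bar\xi$ be the solution in Lemma 3.6, extended by constants outside $[0,1]$. Choose $L=O(S)$ so that all arguments in (3.4) have modulus at most $L-1$ within distance $1$ of $\bar\xi$. Put
$$
\bar\sigma(v)=\sigma(v)-2\sigma(v-L)+\sigma(v-2L).
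$$
This function is supported in $[0,2L]$ and equals $\sigma$ on $(-\infty,L]$. For each neuron of equation $j$ in (3.4), include in $\dot X_j$ the term
$$
\eta\,\omega_jw\sum_{o\in\mathcal O}\bar\sigma\Big(\sum_{l<j}\frac{a_lX_l}{\eta\omega_l}+b+\frac{\zeta}{\omega_{j-1}}-o\Big). \tag{3.5}
$$
Here $\mathcal O$ is the set of values of $\sum_{l<j}a_lk_l/\omega_l+k_0/\omega_{j-1}$, as the integers $k_l,k_0$ range over $[-(R+1)/\eta,(R+1)/\eta]$. It is a subset of $\omega^{-1}\mathbb Z$ with at most $(CR/\eta)^4$ elements.

Assume $\omega|w|\le1$. Since $\omega_j/\omega_l\le\omega$ for $l<j$, moving the factor $\omega_j|w|$ inside the ReLUs makes all parameters polynomially bounded. On $Q_{R+3}$ the term (3.5) vanishes for $|u|\ge C(R/\eta+S)$. We have thus defined a pulse of polynomial cost that involves only work coordinates. If $\omega$ is small enough, the time integral of its supremum norm is $O(\eta)$. This bounds its excursion and that of its reverse.

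**Step 3** (Accuracy). Let $\epsilon_j=\max_{l\le j}\sup_u|\xi_l-\bar\xi_l|$, with $\epsilon_0=0$. Suppose that $\epsilon_{j-1}\le1$ and $1/\omega>4L$. Let $o_*$ be the element of $\mathcal O$ given by the actual lattice points. The argument in (3.5) equals
$$
\sum_{l<j}a_l\xi_l+b+\frac{\zeta-k_0}{\omega_{j-1}}+o_*-o .
$$
For $u\in[0,1]$ only $o=o_*$ contributes. It reproduces the activation in (3.4) along $\bar\xi$ up to $O(\epsilon_{j-1}+\omega)$.

Outside $[0,1]$, each summand is at most $L$. It is nonzero only while $\zeta$ lies in a fixed interval of length $O(L\omega)$, hence for a time $O(\sqrt{L\omega})$. It follows that
$$
\epsilon_j\le2^{\mathrm{poly}(S)}(R/\eta)^4\big(\epsilon_{j-1}+\sqrt\omega\big).
$$
By induction on $j$, we obtain $\epsilon_D\le1/100$ for some $\omega$ with $\log(1/\omega)=\mathrm{poly}(S,\log(R/\eta))$. Such an $\omega$ can be chosen to meet the earlier smallness conditions too.

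**Step 4** (Amplification). Put $y=X_D$. Add $y-k_D\eta$ to $z'$, add $z'-p_{k'}$ to $y$, and reset $z'$. This doubles $y-k_D\eta$, up to $O(\eta\omega^{D+2})$. After $\log_2(1/(16\omega_D))$ repetitions,
$$
|y-k_D\eta-\chi\eta/16|\le\eta/1600+O(\eta\omega)\le\eta/50.
$$
This is (c). There are $\mathrm{poly}(S,\log(R/\eta))$ operations in total, which gives (a). Property (b) holds by construction. ∎

This completes the proof of Theorem 2.1.

### 3.6. Proof of Theorem 2.4

For $n<d$ and $\chi:\{\pm1\}^n\to\{\pm1\}$, define
$$
f^\chi(x)=\chi(\operatorname{sign}x_1,\dots,\operatorname{sign}x_n)\,\min\{1,|x_1|,\dots,|x_n|\}\,e_d. \tag{3.6}
$$
This field is continuous and 1-Lipschitz on each orthant, hence 1-Lipschitz. Its flow is $x+(t-t')f^\chi(x)$, so Assumption 1 holds in both time directions with $M=1+T$. If $\chi$ has a circuit of size $S$, then $f^\chi$ has digital models of accuracy $1/m$ and size $\mathrm{poly}(n,S,\log m)$. The same is true for quantified circuits and quantified models.

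Take $k=\lfloor(d-1)/2\rfloor$, $n=2k$, and $\chi(y,z)=(-1)^{\#\{j:\,y_j=z_j=1\}}$ for $y,z\in\{\pm1\}^k$. Part 1 follows from Theorem 2.1.

For part 2, note that $(\chi(y,z))_{y,z}$ is a Hadamard matrix. Hence, for uniformly distributed $y,z$,
$$
|\mathbb E\,\chi(y,z)u(y)v(z)|\le2^{-k/2}\|u\|_\infty\|v\|_\infty.
$$
Suppose that an SA-NODE of size $B$ satisfies the hypothesis of part 2. On the points $(y,z,0)$, the last component of $f_\Theta(\cdot,t)$ has the form
$$
\sum_{i\le P}w_i\sigma(\langle a_i,y\rangle+\langle a_i',z\rangle+b_i),
$$
and its correlation with $\chi$ is at least $1/2$.

Round each $\langle a_i,y\rangle$ to a multiple of $1/(4B^2)$. This changes the sum by at most $1/4$. Splitting according to the rounded values gives $O(dB^4)$ products $u(y)v(z)$, each bounded by $O(dB^2)$. Thus $1/4\le Cd^2B^62^{-k/2}$, which implies the claim. ∎

### 3.7. Proof of Theorem 2.5

For a regular family, the map $t'\mapsto\phi_{t,t'}(0)$ is Lipschitz with constant $M\sup|f(0,\cdot)|\le2M^2T$. Therefore
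$$
|\phi_{t,t'}(x)|\le M|x|+2M^2T^2\qquad(t,t'\in[0,T]). \tag{3.7}
$$
By Theorem 2.1 and (3.7), deep-tractability implies SA-tractability for both activations. We show that SA-tractability implies time-tractability, and that the latter implies deep-tractability.

**Step 1** (Recovering the field). Let $R=M(m+1)+2M^2T^2$, and suppose that an SA-NODE tracks $f_d$ on $Q_R$ within $\varepsilon<1$. Fix $x\in Q_m$. By (3.7), the map $\phi_t^\Theta\circ\phi_t^{-1}$ moves each point of $x+Q_1$ by at most $\varepsilon$. Brouwer's theorem gives $z\in Q_R$ with $\phi^\Theta_t(z)=x$.

For $t+h\in[0,T]$, the point $\phi^\Theta_{t+h,t}(x)$ is within $\varepsilon$ of $\phi_{t+h}(z)$. The latter is within $M\varepsilon$ of $\phi_{t+h,t}(x)$. Thus
$$
\Big|\frac{\phi^\Theta_{t+h,t}(x)-x}{h}-f_d(x,t)\Big|\le\frac{(M+1)\varepsilon}{|h|}+\mathrm{poly}(d,m)\,|h|.
$$
Take $|h|$, and then $\varepsilon$, polynomially small. Evaluating $f_d$ within $1/m$ is now reduced to evaluating the flow of an SA-NODE of size $B=\mathrm{poly}(d,m)$, at a rounded point, to inverse polynomial accuracy. Its parameters can be rounded to polynomially many bits and supplied as advice. This step is valid for both activations.

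**Step 2** (Evaluating a sigmoid flow). We use the classical Taylor method, keeping track of the dimension. Assume $B\ge d+m$. The sigmoid is holomorphic and bounded by $1$ on $|\operatorname{Im}u|\le1$. So $|f_\Theta|\le B^2$ on the polydisc of radius $1/((d+1)B)$ about any real point $(x,t)$. The solution through that point is holomorphic on the time disc of radius $r=1/((d+1)B^3)$ and stays in the polydisc.

Rescale this disc to radius $1$. By Cauchy's inequalities, the Taylor coefficients of the increment of $x$, and of each neuron output $q=\sigma(\ell(x,t))$, are bounded by $1$. The derivative $\dot x$ is linear in the outputs $q$, and $\dot q=q(1-q)\dot\ell$. Each coefficient of order $j+1$ is therefore a polynomial of degree at most three in earlier ones, with $\mathrm{poly}(B,j)$ monomials and coefficients at most $\mathrm{poly}(B)$.

Up to order $n$, rounding errors thus grow by a factor $\mathrm{poly}(B,n)$ per order. So a step of length at most $r/2$ can be computed within $O(2^{-n})$ using $\mathrm{poly}(B,n)$ bit operations. There are $O(T/r)$ steps, and their errors are amplified by at most $e^{dB^3T}$. Hence $n=\mathrm{poly}(d,m)$ suffices, and the family is time-tractable.

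**Step 3** (From circuits to networks). Take a digital model of accuracy $\delta$ on $Q_m\times[0,T]$, and let $V$ be as in Section 3.4. Use the $J$ shifted grids of that section in all $d+1$ variables. Represent each cell by its centre, projected onto $Q_m\times[0,T]$.

For a fixed grid, each input bit of the representative depends on the interval containing one variable. Linear interpolation across the gaps makes it a ReLU network with values in $[0,1]$. Replace each NOR gate by $\max\{0,1-p-q\}$, which also preserves $[0,1]$. Finally, average the resulting models over the grids.

Any point lies in a cell for all but at most $d+1$ grids. The error is therefore at most $\delta+CV\gamma+2(d+1)V/J$, and the family is deep-tractable. ∎

### 3.8. Proof of Theorem 2.6

**Part 1.** The first implication was noted after (3.7). For the second, use Step 1 of Section 3.7. An SA-NODE of polynomial size has a polynomial Lipschitz constant. Euler's method with step $2^{-\mathrm{poly}(d,m)}$, run with polynomially many bits, evaluates its flow in polynomial space. This gives quantified models of polynomial size.

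**Part 2.** The field $(f_d,0)$ satisfies Assumption 1 with the same $M$, in both time directions. If it is tracked as stated, the argument of part 1 evaluates it in polynomial space. Setting the idle coordinates to $0$ then evaluates $f_d$.

Conversely, given $d$ and $m$, take a quantified model of $f_d$ with the domain and accuracy required by Theorem 2.1 and (3.7). Its size is $S=\mathrm{poly}(d,m)$. It is also a model of $(f_d,0)$ of the same size. Theorem 2.1 applies with $d'=\lceil C_*S^2\rceil$.

**Part 3.** If $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, every quantified circuit has an equivalent circuit of polynomially related size. Part 1 and Step 3 of Section 3.7 then show that SA-tractable families are deep-tractable.

Conversely, let $\chi_n$ be the $\pm1$-valued indicator of a language in $\mathsf{PSPACE}$ on words of length $n$. It has quantified circuits of size $\mathrm{poly}(n)$. Fix a large integer $p$. Put $n=\lfloor d^{1/p}\rfloor$ and $f_d=f^{\chi_n}$, as in (3.6). This family is regular. We check that it is SA-tractable.

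- If $m\ge2^n$, the truth table of $\chi_n$ gives a digital model of size $\mathrm{poly}(d,m)$.
- If $m<2^n$, there is a quantified model of the required accuracy and of size $S=\mathrm{poly}(n)$, with an exponent independent of $p$. For $p$ large, $C_*S^2\le d$ for all but finitely many $d$. Truth tables handle the remaining dimensions.

In each case Theorem 2.1 applies. If the family is also deep-tractable, take $d=n^p$ and $m=4$, and evaluate the network on $\{\pm1\}^n\times\{0\}$ in fixed-point arithmetic. The sign of its last component is $\chi_n$. Hence the language has circuits of size $\mathrm{poly}(n)$. ∎

## 4. Conclusions and future works

For the approximation of trajectories, a single hidden layer with constant weights loses at most a polynomial factor against a vector field of any depth. Whether an SA-NODE avoids the curse of dimensionality depends on the computational complexity of the field. The relevant class is polynomial time for the sigmoid and, up to idle coordinates, polynomial space for ReLU. Theorem 2.4 also shows that a model can fit all trajectories accurately while its vector field is necessarily far from the true one.

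These are results on expressivity. The exponents are large and have not been optimized. The constructed fields oscillate quickly and need polynomially many accurate digits, and we make no claim that training finds them.

Three questions remain open. The first is which flows stay tractable when the SA-NODE must tolerate inverse polynomial perturbations. The second is whether the polynomial dependence on the Lipschitz constant of the flow can be made polylogarithmic, which matters for chaotic systems. The third is to determine the ReLU class without idle coordinates; Theorem 2.6 places it between polynomial time and polynomial space.
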